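# The Cost of Inexact Proximal Steps in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many linear systems have to be solved in order to compute, or only to estimate, one proximal step with respect to a non-diagonal scalar product of condition number $\kappa$. A method may add any positive semi-definite operator to the Riesz map and solve on any subspace. Even for the $L^1$-norm, the best relative error after $N$ solves is $\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^{N+1}$, up to a factor of five. We also find the sharp order of the attainable Cauchy decrease and of the efficiency index of error estimators. In $\mathbb R^n$, deterministic methods with diagonal weights need $\Omega(\min\{\sqrt\kappa,n^{1/3}\})$ solves.

## 1 Introduction

Pötzl, Schiela and Jaap [16] study inexact Proximal Newton methods for a composite functional $F=f+g$ on a Hilbert space $X$. Their inexactness criteria rest on a distinction between two kinds of operations. Linear systems with the Riesz map and pointwise operations on $g$ are cheap. The proximal step

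$$
\Delta x:=\operatorname*{argmin}_{v\in X}\lambda(v),\qquad \lambda(v):=\tfrac12\|v\|_X^2+\psi(v),\qquad \psi(v):=f'(x)v+g(x+v)-g(x), \tag{1.1}
$$

is expensive, because the scalar product is not diagonal. Up to sign, $\Delta x$ is their composite gradient mapping, and it is also the canonical Cauchy step. They avoid it by means of a subgradient step, which takes one linear solve, and an extrapolated error estimate. Here we ask for the exchange rate between the two kinds of operations: *how many linear solves does it take to approximate $\Delta x$, and how many to estimate its size?*

For methods which only multiply by the Riesz map, the classical lower bounds of Nemirovski and Yudin [13] and Nesterov [14] apply. Their hard problems are quadratic and thus fall to a single linear solve. Lower bounds for proximal oracles were proved by Woodworth and Srebro [18] and by Jang, Das Gupta and Ryu [10], see [1, 7] for related oracles. In these works the method cannot choose the metric of its proximal queries freely.

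That freedom is what Newton-type solvers for (1.1) exploit. They add a diagonal matrix to the Riesz map or truncate it to an inactive set. Slow convergence is known for particular methods of this kind, for instance active set strategies [15] and a class of interior point methods, where Todd and Ye [17] obtain $\Omega(n^{1/3})$ iterations. We are not aware of an earlier lower bound which covers all ways of choosing and combining such systems.

Our contribution is a bound of this kind for the non-smooth term of the model problem in [16], a multiple of the $L^1$-norm. In function space, no choice of linear systems improves on the worst-case rate of Peaceman–Rachford splitting. Estimating $\|\Delta x\|_X$ up to a fixed factor takes the same order $\sqrt\kappa$ of solves as computing $\Delta x$ to a fixed accuracy. Our finite-dimensional construction also shows that the $n^{1/3}$ weighted least squares solves used for $\ell^1$-regression in [4, 6] are necessary for deterministic methods.

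Three ingredients of the proofs are borrowed. The tridiagonal chain is Nesterov's [14]. Its division into alternating links appears in [18], and the contrast between one concentrated and many diffuse coordinates is familiar from electrical flows [5]. The new step is to balance these two kinds of coordinates against each query, so that an exact linear solve reveals only one link of the chain.

We now fix the setting. Let $Y$ be $L^2(0,1)$ or $\mathbb R^n$, with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. The space $X$ is $Y$ with the norm $\|v\|_X=\|v\|_R:=(Rv,v)^{1/2}$. The Riesz map $R$ is called *admissible* if it is self-adjoint and $I\le R\le\kappa I$, where $\kappa>1$. We abbreviate

$$
\sigma:=\sqrt\kappa,\qquad q:=\frac{\sigma-1}{\sigma+1}.
$$

The functional $\psi$ is convex and lower semi-continuous with $\psi(0)=0$. All lower bounds use $\psi(v)=c\|v\|_1-(b,v)$, where $\|\cdot\|_1$ is the $L^1$- or $\ell^1$-norm.

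A *query* consists of a closed subspace $V\subset Y$, a bounded self-adjoint operator $D\ge0$ and a vector $y\in Y$. Its answer is the pair of vectors

$$
Ry\qquad\text{and}\qquad \operatorname*{argmin}_{v\in V}\ \tfrac12\big((R+D)v,v\big)-(y,v). \tag{1.2}
$$

A query is *diagonal* if $V$ is a coordinate subspace and $D$ is diagonal. The linear systems of the subgradient step and of active set, semi-smooth Newton, interior point and splitting methods for the $\ell^1$-problem are of this kind.

An *$N$-query method* knows $\psi$ and $\kappa$, has unlimited computing power, and learns about $R$ through $N$ adaptively chosen queries. Unless stated otherwise, it is deterministic. It returns a step $\Delta s$ or a number $E$, for which we consider the guarantees

$$
\|\Delta s-\Delta x\|_X\le\eta\|\Delta x\|_X, \tag{G1}
$$
$$
\lambda(\Delta s)\le\gamma\,\lambda(\Delta x), \tag{G2}
$$
$$
\|\Delta x\|_X\le E\le K\|\Delta x\|_X. \tag{G3}
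$$

Here (G1) is the first inexactness criterion of [16]. Condition (G2), with $\gamma\ge0$, is the Cauchy decrease which motivates their second criterion, and (G3) describes an estimator with efficiency index $K$.

The paper is organized as follows. Section 2 provides two auxiliary results on queries. Section 3 treats diagonal queries in $\mathbb R^n$, where the argument is shortest. Section 4 proves the lower bounds for general queries and for randomized methods. Section 5 matches them and discusses the criteria of [16], and Section 6 concludes.

## 2 Queries and their Properties

### 2.1 Terms which a Query Does Not Detect

For a query $(V,D,y)$, let $M$ be the linear map which sends $y$ to the minimizer in (1.2) for $R=I$. It is self-adjoint, satisfies $0\le M\le I$, and is diagonal for diagonal queries. We write $w\otimes w$ for the operator $v\mapsto(w,v)w$. The first lemma tells us when such terms can be added to $R$ without changing the answer.

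**Lemma 2.1.** *Let $R=I+\sum_{j=1}^{N+1}w_j\otimes w_j$ be admissible and $R^{(t)}:=I+\sum_{j\le t}w_j\otimes w_j$. For a query $(V,D,y)$ define, with $0/0:=0$,*

$$
\ell^2:=\sum_{j>t}\Big[\frac{(w_j,y)^2}{|y|^2}+\frac{(w_j,My)^2}{|My|^2}+\sum_{i\le t}(w_j,Mw_i)^2\Big].
$$

*Let $a$ be either vector in (1.2), and let $a'$ be its counterpart for $R^{(t)}$. Then $\|a-a'\|_R\le2\kappa\ell\,\|a'\|_R$. In particular, the answers coincide if $\ell=0$.*

*Proof.* Put $W:=R-R^{(t)}$, so that $0\le W\le R\le\kappa I$. For the first vector,

$$
\|Wy\|_R\le\kappa\,(Wy,y)^{1/2}\le\kappa\ell|y|\le\kappa\ell\|R^{(t)}y\|_R.
$$

For the second, subtracting the optimality conditions gives $((R+D)(a-a'),v)=-(Wa',v)$ for $v\in V$. Testing with $v=a-a'$ yields

$$
\|a-a'\|_R^2\le(Wa',a')=\sum_{j>t}(w_j,a')^2.
$$

The optimality condition for $a'$ can be written as

$$
a'=M\big(y-(R^{(t)}-I)a'\big)=My-\sum_{i\le t}(w_i,a')Mw_i .
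$$

Hence $|My|\le\kappa|a'|$, and the Cauchy–Schwarz inequality gives

$$
\sum_{j>t}(w_j,a')^2\le\ell^2\Big(|My|^2+\sum_{i\le t}(w_i,a')^2\Big)\le2\kappa^2\ell^2|a'|^2 .\qquad\square
$$

### 2.2 Pairs of Problems with the Same Output

Let $\psi(v)=c\|v\|_1-(b,v)$. Since $\psi$ is sublinear and $-R\Delta x\in\partial\psi(\Delta x)$, we have $-\psi(v)\le(R\Delta x,v)$ for all $v$, with equality at $v=\Delta x$. With $d:=\|\Delta x\|_R$ this gives

$$
-\psi(v)\le d\,\|v\|_R,\qquad -\psi(\Delta x)=d^2,\qquad \lambda(\Delta x)=-\tfrac12d^2. \tag{2.1}
$$

Two problems with very different values of $d$ therefore admit no good common output.

**Lemma 2.2.** *Let $R_0,R_1$ be admissible, and let the corresponding step norms satisfy $d_1>0$ and $d_1\ge\rho\, d_0$ for some $\rho>0$. Suppose that one output meets a guarantee for both operators.*

*a) For (G3) it follows that $K\ge\rho$, and for (G2) that $\gamma\le4/\rho^2$.*

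*b) For (G1) it follows that $\eta\ge(\rho-1)/(\rho+1)$, provided that $R_1\le R_0$.*

*Proof.* From (G3) we obtain $d_1\le E\le Kd_0\le Kd_1/\rho$.

Under (G2) we have $\frac12\|\Delta s\|_{R_0}^2\le-\psi(\Delta s)\le d_0\|\Delta s\|_{R_0}$, and hence $-\psi(\Delta s)\le2d_0^2$. The guarantee for $R_1$ gives $\frac\gamma2d_1^2\le-\psi(\Delta s)$, which proves the bound on $\gamma$.

Under (G1), $(1-\eta)d_1\le\|\Delta s\|_{R_1}\le\|\Delta s\|_{R_0}\le(1+\eta)d_0$. $\square$

## 3 Diagonal Queries in Finite Dimensions

In this section $Y=\mathbb R^n$, with unit vectors $e_i$. The $\ell^1$-norm distinguishes a concentrated vector from a diffuse one of the same length. A given diagonal quadratic form need not do so.

**Lemma 3.1.** *Let $h>r$, let $M\ge0$ be a diagonal matrix on $\mathbb R^{2h}$, and let $Z\subset\mathbb R^{2h}$ be a subspace of codimension at most $r$. Then there are $p,u\in Z$ with disjoint supports and an index $i$ such that*

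$$
p_i=1,\qquad |u|^2\le|p|^2\le\frac h{h-r},\qquad \|u\|_\infty^2\le\frac h{(h-r)^2},\qquad (Mp,p)=(Mu,u).
$$

*Proof.* Split the indices into sets $J_-$ and $J_+$ of size $h$ such that, for some $\mu\ge0$, we have $M_{ii}\le\mu$ on $J_-$ and $M_{ii}\ge\mu$ on $J_+$. The subspaces $Z_\pm$ of vectors in $Z$ supported in $J_\pm$ have dimension at least $h-r$.

The orthogonal projection $P$ onto $Z_-$ has trace at least $h-r$. Thus $P_{ii}\ge(h-r)/h$ for some $i\in J_-$, and $p:=Pe_i/P_{ii}$ satisfies $p_i=1$ and $|p|^2=1/P_{ii}$.

If $(Mp,p)=0$, take $u=0$. Otherwise $\mu>0$. A vertex of the polytope $\{u\in Z_+:\|u\|_\infty\le1\}$ has at least $h-r$ entries $\pm1$. Let $u$ be a multiple of it with $(Mu,u)=(Mp,p)$. Then $\mu|u|^2\le(Mu,u)\le\mu|p|^2$ and $(h-r)\|u\|_\infty^2\le|u|^2$. $\square$

The last identity in the lemma says that $p+u$ and $p-u$ are $M$-orthogonal. We use these two vectors as the adjacent ends of consecutive links of a chain.

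**Theorem 3.2.** *Let $n\ge36(N+1)^3$, $c:=1/(2N+2)$ and $\psi(v):=c\|v\|_1-v_1$. For every $N$-query method with diagonal queries, there are admissible $R_1\le R_0$ which produce the same answers and satisfy*

$$
d_1\ge\frac1{2\sqrt{N+1}},\qquad d_0\le3\sqrt{\frac{N+1}{\kappa-1}}.
$$

*Thus Lemma 2.2 applies with $\rho=\sqrt{\kappa-1}/(6N+6)$. In particular, for arbitrary $n$, a method with diagonal queries which always achieves (G1) with $\eta=\frac12$ needs*

$$
N+1\ge\min\big\{(n/36)^{1/3},\ \sqrt{\kappa-1}/18\big\}.
$$

*Proof.* Let $h:=18(N+1)^2$, $r:=2N\le\frac12(N+1)^2$ and $\beta:=\frac13\sqrt{\kappa-1}$. Fix disjoint sets $B_1,\dots,B_N\subset\{2,\dots,n\}$ of size $2h$, and put $a_0^-:=e_1$.

Suppose that query $t$ has been posed, with data $M_t,y_t$. We apply Lemma 3.1 on $B_t$ to $M_t$ and to the subspace of vectors which are orthogonal to $y_s$ and $M_sy_s$ for all $s\le t$. This yields $p_t$, $u_t$ and $i_t\in B_t$ with

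$$
|u_t|^2\le|p_t|^2\le\tfrac{36}{35},\qquad 2\|u_t\|_\infty\le c.
$$

Set $a_t^\pm:=p_t\pm u_t$ and $w_t:=\beta(a_{t-1}^--a_t^+)$, and answer the query according to $R^{(t)}$. After the last query, set

$$
w_{N+1}:=\beta a_N^-,\qquad R_1:=R^{(N)},\qquad R_0:=R^{(N+1)}.
$$

The $w_j$ with even $j$ have disjoint supports, and so do those with odd $j$. Hence $\|R_0-I\|\le2\max_j|w_j|^2\le9\beta^2$, and both operators are admissible.

Consider query $t$ and indices $i\le t<j$. By construction, $w_j$ is orthogonal to $y_t$ and $M_ty_t$. The supports of $w_i$ and $w_j$ can meet only for $i=t$ and $j=t+1$, and then

$$
(w_{t+1},M_tw_t)=-\beta^2(a_t^-,M_ta_t^+)=0.
$$

By Lemma 2.1, all answers are correct for both $R_0$ and $R_1$.

The vector $z:=e_1+\sum_te_{i_t}$ is orthogonal to $w_1,\dots,w_N$. Thus $\|z\|_{R_1}^2=N+1$ and $-\psi(z)=\frac12$, and (2.1) bounds $d_1$ from below. On the other hand,

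$$
e_1=\beta^{-1}\sum_{j=1}^{N+1}w_j+2\sum_{t=1}^Nu_t,\qquad \Big\|2\sum_{t=1}^N u_t\Big\|_\infty\le c. \tag{3.1}
$$

Therefore $-\psi(v)\le\beta^{-1}\sum_j(w_j,v)\le\beta^{-1}\sqrt{N+1}\,\|v\|_{R_0}$ for all $v$, and (2.1) bounds $d_0$ from above. The last assertion follows because $\eta=\frac12$ forces $\rho\le3$. $\square$

The same chain applies to $\ell^1$-regression. There an unknown affine subspace $\mathcal A\subset\mathbb R^n$ is accessed by weighted least squares solves. For a positive diagonal matrix $M$ and a vector $y$, such a solve returns the minimizer of $\frac12(M^{-1}v,v)-(y,v)$ over $\mathcal A$.

**Corollary 3.3.** *Let $N\ge1$ and $n\ge36(N+1)^3$. No deterministic method with $N$ weighted least squares solves distinguishes $\min_{\mathcal A}\|v\|_1\le N+1$ from $\min_{\mathcal A}\|v\|_1\ge2(N+1)$.*

*Proof.* Construct the $w_j$ as above, and answer query $t$ according to

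$$
\mathcal A_t:=\{v:\ v_1=1,\ (w_j,v)=0\text{ for }j\le t\}.
$$

For $t\le N$ this set contains $z$. The answer lies in the span of $M_ty_t,e_1,M_tw_1,\dots,M_tw_t$, so it is orthogonal to all $w_j$ with $j>t$. It is therefore also the minimizer over $\mathcal A_N$ and over $\mathcal A_{N+1}$. Now $z\in\mathcal A_N$ has $\|z\|_1=N+1$, whereas (3.1) gives $1\le c\|v\|_1$ on $\mathcal A_{N+1}$. $\square$

Ene and Vladu [6] solve this decision problem, for any fixed gap, with $O(n^{1/3})$ such solves. The order in Corollary 3.3 is thus sharp.

## 4 General Queries in Function Space

From now on $Y=L^2(0,1)$, and queries are arbitrary. To obtain the exact rate $q$, we make the links of the chain orthogonal and give its end a variable angle.

### 4.1 A Family of Scalar Products

Divide $(0,1)$ into intervals $B_0,\dots,B_{N+1}$ of equal length and fix an integer $L\ge2$. A *pattern* on $B_j$ is a pair of unit vectors $p_j,u_j$, each of constant modulus on its support. The two supports partition $B_j$, and that of $p_j$ has relative measure $1/L$. Given one pattern on each interval, put $a_j^\pm:=(p_j\pm u_j)/\sqrt2$ and

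$$
\hat w_j:=\frac{a_{j-1}^--a_j^+}{\sqrt2}\quad(1\le j\le N),\qquad \hat w_{N+1}:=\cos\theta\;a_N^--\sin\theta\;p_{N+1}. \tag{4.1}
$$

These vectors are orthonormal, so $R_\theta:=I+(\kappa-1)\sum_j\hat w_j\otimes\hat w_j$ is admissible. We take

$$
\psi(v):=c\|v\|_1-(p_0,v),\qquad c:=\sigma\|u_0\|_\infty\le\sigma\sqrt{2N+4}.
$$

Let $\Delta x_\theta$ be the corresponding step and $d_\theta:=\|\Delta x_\theta\|_{R_\theta}$.

**Lemma 4.1.** *Let $\theta_*:=\arctan\sigma^{-1/2}$. If $L$ is sufficiently large in terms of $\kappa$ and $N$, then*

$$
d_{\pi/2}>\frac{\sigma}{2N+2}\,d_0,\qquad |\Delta x_{\theta_*}-\Delta x_{-\theta_*}|>q^{N+1}(d_{\theta_*}+d_{-\theta_*}), \tag{4.2}
$$

*with a margin which does not depend on the patterns.*

*Proof.* Let $z=\sum_jz_jp_j$ minimize $\frac12\|v\|_{R_\theta}^2-(p_0,v)$ over the span of the $p_j$. Then $\|z\|_{R_\theta}\le1$. The residual $r:=p_0-R_\theta z$ is the component of $-R_\theta z$ in the span of the $u_j$. Hence $|r|\le\sigma$ and $\|r\|_\infty\le c$.

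Since $r$ and $z$ have disjoint supports, $r+c\operatorname{sign}z$ is a subgradient of $c\|\cdot\|_1$ at $z$. This means $c\operatorname{sign}z\in\partial\lambda(z)$, and strong convexity gives

$$
\|\Delta x_\theta-z\|_{R_\theta}\le|c\operatorname{sign}z|\le cL^{-1/2}.
$$

It therefore suffices to prove (4.2) with $z$ in place of $\Delta x_\theta$. For $v=\sum_j\zeta_jp_j$ and $k:=(\kappa-1)/4$ we have, independently of $L$ and the patterns,

$$
\|v\|_{R_\theta}^2=\sum_{j=0}^{N+1}\zeta_j^2+k\sum_{j=1}^N(\zeta_{j-1}-\zeta_j)^2+4k\Big(\frac{\cos\theta}{\sqrt2}\zeta_N-\sin\theta\,\zeta_{N+1}\Big)^2 .
$$

Moreover, $\|z\|_{R_\theta}^2=z_0=\max_{v\ne0}\zeta_0^2/\|v\|_{R_\theta}^2$.

For $\theta=\pi/2$, the choice $\zeta=(1,\dots,1,0)$ gives $z_0\ge1/(N+1)$. For $\theta=0$, the inequality

$$
\zeta_0^2\le\big(N+\tfrac12\big)\Big(\sum_{j=1}^N(\zeta_{j-1}-\zeta_j)^2+2\zeta_N^2\Big)
$$

gives $1/z_0\ge1+k/(N+\frac12)\ge\kappa/(4N+2)$. This proves the first claim.

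For $\theta=\pm\theta_*$, the last term of the energy equals $(\sigma-1)(\sqrt{\sigma/2}\,\zeta_N\mp\zeta_{N+1})^2$. Minimizing over $\zeta_{N+1}$ yields

$$
z_{N+1}=\pm\frac{\sigma-1}{\sqrt{2\sigma}}\,z_N
$$

and replaces the two terms containing $\zeta_{N+1}$ by $\frac{\sigma-1}2\zeta_N^2=k(1-q)\zeta_N^2$. Because $k(1-q)^2=q$, the remaining optimality conditions are solved by $z_j=(1-q)q^j$ for $0\le j\le N$. The two minimizers thus differ only in the sign of $z_{N+1}$, and

$$
\frac{z_{N+1}^2}{\|z\|_{R_\theta}^2}=\frac{(\sigma-1)^2}{2\sigma}(1-q)q^{2N}=\frac{\sigma+1}{\sigma}\,q^{2N+2}>q^{2N+2}.\qquad\square
$$

Consider now one of the three guarantees, with its parameter in the range

$$
\eta\le q^{N+1},\qquad \gamma\ge\frac{16(N+1)^2}{\kappa},\qquad K\le\frac{\sigma}{2N+2}. \tag{4.3}
$$

By (4.2), there are two angles for which no common output meets this guarantee. For (G1) these are $\pm\theta_*$, by the triangle inequality and $|\cdot|\le\|\cdot\|_{R_\theta}$. For (G2) and (G3) they are $0$ and $\pi/2$, by Lemma 2.2 a). It remains to hide $\theta$ from the method.

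### 4.2 Random Patterns

A *random pattern of fineness $m$* is obtained as follows. Divide the interval into $m$ equal cells and each cell into $L$ equal subcells. Select one subcell per cell, uniformly and independently, to form the support of $p$. Finally, give all subcells independent uniform signs.

**Lemma 4.2.** *For fixed $y\in Y$, a fixed operator $M$ with $\|M\|\le1$, and $a\in\{a^+,a^-,p\}$, we have*

$$
\mathbb E\,(a,y)^2\le\frac{|y|^2}m,\qquad \mathbb E\,(a^-,Ma^+)^2\le\frac3m .
$$

*Proof.* Write $a=m^{-1/2}\sum_\nu a_\nu$ with unit vectors $a_\nu$ supported in the cells $\nu$. Different cells are independent, and reversing all signs in one cell preserves the distribution. Hence $\mathbb E(a,y)^2=m^{-1}\mathbb E\sum_\nu(a_\nu,y)^2$, and Bessel's inequality gives the first bound.

Put $Q_{\nu\nu'}:=(a_\nu^-,Ma_{\nu'}^+)$, so that $(a^-,Ma^+)=m^{-1}\sum_{\nu,\nu'}Q_{\nu\nu'}$. Expand $a^\pm_\nu$ in the normalized indicator functions of the subcells. The product of their two coefficients at a given subcell is $\frac12$ with probability $1/L$, and $-\frac1{2(L-1)}$ otherwise. Its mean is zero. Products at different subcells have mean zero because of the signs. Thus $\mathbb E\,Q_{\nu\nu}=0$.

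By independence and sign symmetry, the variables $Q_{\nu\nu}$ and $Q_{\nu\nu'}+Q_{\nu'\nu}$ for $\nu<\nu'$ are centered and uncorrelated. Since $|Q_{\nu\nu}|\le1$ and $\sum_{\nu,\nu'}Q_{\nu\nu'}^2\le m$ by Bessel's inequality, their variances add up to at most $3m$. $\square$

### 4.3 Lower Bounds

Against a deterministic method, the small correlations in Lemma 4.2 can be removed entirely, so that all answers are exact.

**Theorem 4.3.** *Let $L$ be as in Lemma 4.1, and fix a pattern on $B_0$, which determines $\psi$. No $N$-query method meets one of the guarantees (G1)–(G3), with parameter in the range (4.3), for all admissible $R$.*

*Proof.* Let $0<\varepsilon<\kappa-1$, $\beta^2:=\kappa-1-\varepsilon/2$ and $\varepsilon'>0$. We construct patterns on $B_1,\dots,B_{N+1}$, together with vectors $\tilde a_t^\pm$ and $\tilde p_{N+1}$ within distance $\varepsilon'$ of $a_t^\pm$ and $p_{N+1}$. We start with $\tilde a_0^-:=a_0^-$. Let $w_j$ be $\beta$ times the expression (4.1), formed with the perturbed vectors.

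Suppose that query $t$ has been posed. Let $Z$ be the orthogonal complement of all vectors $y_s$, $M_sy_s$ and $M_s\tilde a$, where $s\le t$ and $\tilde a$ runs through the perturbed vectors constructed so far. Choose $e\in Z$ with $(M_te,e)=1$. If there is no such vector, the form of $M_t$ vanishes on $Z$, and we put $e:=0$. Let $P$ be the orthogonal projection onto $Z\cap(M_te)^\perp$, a subspace of finite codimension.

For a random pattern on $B_t$, set $\tau:=(Pa_t^-,M_tPa_t^+)$ and

$$
\tilde a_t^+:=Pa_t^++|\tau|^{1/2}e,\qquad \tilde a_t^-:=Pa_t^--\operatorname{sign}(\tau)|\tau|^{1/2}e .
$$

Then $\tilde a_t^\pm\in Z$ and $(\tilde a_t^-,M_t\tilde a_t^+)=0$. By Lemma 4.2, both $\tau$ and $|a_t^\pm-Pa_t^\pm|$ tend to zero in mean square as $m\to\infty$. We may therefore fix a pattern with $|\tilde a_t^\pm-a_t^\pm|\le\varepsilon'$. This determines $w_t$, and we answer according to $R^{(t)}$. After the last query, we obtain $\tilde p_{N+1}$ by projecting a sufficiently fine $p_{N+1}$ onto the final space $Z$.

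For $i\le t<j$ and every $\theta$, the vector $w_j$ is orthogonal to $y_t$, $M_ty_t$ and $M_tw_i$. Indeed, the only product which is not covered by the choice of the spaces $Z$ is $(\tilde a_t^-,M_t\tilde a_t^+)=0$. For small $\varepsilon'$, the operators $\tilde R_\theta:=I+\sum_jw_j\otimes w_j$ are admissible and satisfy $\|\tilde R_\theta-R_\theta\|\le\varepsilon$. By Lemma 2.1 they all produce the given answers, and hence the same output.

By monotonicity of $\partial\psi$, passing from $R_\theta$ to $\tilde R_\theta$ moves the step by at most $\varepsilon|\Delta x_\theta|\le\varepsilon$ in $Y$. For small $\varepsilon$, the inequalities (4.2) therefore persist, and the output fails for one of the two angles. $\square$

Randomization does not help either, as soon as the linear solver has a positive tolerance. We call a returned vector $a'$ *$\delta$-accurate* if the exact one $a$ satisfies $\|a-a'\|_X\le\delta\|a'\|_X$.

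**Theorem 4.4.** *Let $\delta>0$, let $\psi$ be as in Theorem 4.3, and fix a guarantee with parameter in the range (4.3). For every randomized $N$-query method, there are an admissible $R$ and a rule for giving $\delta$-accurate answers such that the guarantee fails with probability at least $\frac13$.*

*Proof.* Draw independent random patterns of fineness $m$ on $B_1,\dots,B_{N+1}$, and put $w_j:=\sqrt{\kappa-1}\,\hat w_j$. Run the method, answering query $t$ according to $R^{(t)}$. This run does not depend on $\theta$. Moreover, query $t$ depends only on the random seed and on the patterns on $B_0,\dots,B_{t-1}$.

Let $\ell_t$ be the supremum over $\theta$ of the quantity $\ell$ in Lemma 2.1 for query $t$. The sum defining $\ell^2$ has at most $N(N+2)$ terms. Uniformly in $\theta$, each of them is bounded by $\kappa^2$ times a sum of at most four squared products. Each product is either $(a_t^-,M_ta_t^+)$, or pairs a vector of one pattern with an independent vector of norm at most one. Lemma 4.2 gives $\mathbb E\,\ell_t^2\le12\kappa^2N(N+2)/m$, and hence

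$$
\mathbb P\big(2\kappa\ell_t>\delta\text{ for some }t\big)\le\frac{48\kappa^4(N+1)^3}{\delta^2m}\le\frac13
$$

for sufficiently large $m$.

For the operator $R_\theta$, we use the following rule: return the answer for $R^{(t)}$ if it is $\delta$-accurate, and the exact answer otherwise. By Lemma 2.1, with probability at least $\frac23$ the output is the same for both angles, and it then fails for one of them. So for one of the two angles, the failure probability averaged over the patterns is at least $\frac13$. Some choice of patterns attains this bound. $\square$

## 5 Optimal Methods and Inexactness Criteria

### 5.1 Matching Upper Bounds

Let $\eta_N$, $\gamma_N$ and $K_N$ be the best parameters in (G1)–(G3) which $N$-query methods can guarantee for all $\psi$ and all admissible $R$. Thus $\eta_N$ and $K_N$ are infima and $\gamma_N$ is a supremum.

Known methods attain the bounds of Section 4 up to constants, and they use $\psi$ only through its proximal mapping in $Y$. The first is Peaceman–Rachford splitting [12], whose contraction factor $q$ is well known [8]. For the other two we quote the following results.

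* **Halpern iteration** [11]. Let $T$ be non-expansive with fixed point $\xi_*$, and let $\xi_0=0$ and $\xi_{k+1}=\frac{k+1}{k+2}T\xi_k$. Then $|\xi_k-T\xi_k|\le2|\xi_*|/(k+1)$.
* **FISTA** [2, Theorem 4.4]. Let $\Phi$ be the sum of a convex function with $\kappa$-Lipschitz gradient and a proper, convex, lower semi-continuous function, and let $v_*$ minimize $\Phi$. Then $k$ steps from $0$ give $\Phi(v_k)-\Phi(v_*)\le2\kappa|v_*|^2/(k+1)^2$. The proof there applies unchanged in this setting.

**Theorem 5.1.** *For $Y=L^2(0,1)$, every $\kappa>1$ and every $N\ge0$,*

$$
q^{N+1}\le\eta_N\le5q^{N+1},
$$
$$
\frac1{18}\min\Big\{1,\frac{(N+1)^2}\kappa\Big\}\le\gamma_N\le\min\Big\{1,\frac{16(N+1)^2}\kappa\Big\},
$$
$$
\max\Big\{1,\frac{\sqrt\kappa}{2(N+1)}\Big\}\le K_N\le1+\frac{2(\sqrt\kappa+1)}{N+1}.
$$

*Proof.* By Theorem 4.3, only the three methods remain to be analyzed. Write $d:=\|\Delta x\|_X$. For $\xi\in Y$ define

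$$
v:=(R+\sigma I)^{-1}\xi,\qquad \bar\xi:=2\sigma v-\xi,\qquad s:=(\sigma I+\partial\psi)^{-1}\bar\xi,\qquad T\xi:=2\sigma s-\bar\xi .
$$

Evaluating $T$ takes one query, or none if $\xi=0$. The map $\xi\mapsto\bar\xi$ has norm at most $q$, and both $\bar\xi\mapsto\sigma s$ and $\bar\xi\mapsto2\sigma s-\bar\xi$ are non-expansive. The point $\xi_*:=(\sigma I+R)\Delta x$ is fixed by $T$, and there $v=s=\Delta x$. With $\alpha:=|\xi-\xi_*|$ and $\bar\alpha:=|\bar\xi-\bar\xi_*|$, we obtain

$$
|T\xi-\xi_*|\le\bar\alpha\le q\alpha,\qquad \|s-\Delta x\|_X\le\bar\alpha,\qquad \alpha^2-\bar\alpha^2=4\sigma\|v-\Delta x\|_X^2. \tag{5.1}
$$

At $\xi=0$, the spectral bounds on $R$ give $\alpha\le(\sigma+1)d$ and $\bar\alpha\le(\sigma-1)d$.

*Relative error.* For $\xi_k:=T^k0$ we have $\bar\alpha_k\le(\sigma-1)q^kd=(\sigma+1)q^{k+1}d$. If $\sigma\le4$, we return $s_N$.

Otherwise let $m:=\lceil\sigma/4\rceil$. Both $q^{-1}$ and $q^{-\sigma/4}$ decrease in $\sigma$, so $q^{-m-1}\le(5/3)^3<5$. For $N<m$ it thus suffices to return $0$. For $N\ge m$ we return the mean of $v_{N-m+1},\dots,v_N$. Since $\alpha_k\le\bar\alpha_{k-1}$, the last identity in (5.1) telescopes to

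$$
\|\Delta s-\Delta x\|_X^2\le\frac{\bar\alpha_{N-m}^2}{4\sigma m}\le q^{2(N-m)}d^2\le25q^{2N+2}d^2 .
$$

*Estimator.* Let $\xi_N$ be the Halpern iterate. Then $r:=|\xi_N-T\xi_N|\le2(\sigma+1)d/(N+1)$. By (5.1), we have $\alpha-\bar\alpha\le r$ and $\alpha+\bar\alpha\le\sigma(\alpha-\bar\alpha)$, and hence $\|v_N-\Delta x\|_X\le r/2$. The number $E:=\|v_N\|_X+r/2$ is computable because $Rv_N=\xi_N-\sigma v_N$. It satisfies $d\le E\le d+r$.

*Cauchy decrease.* Put $\mu:=8\kappa/(N+2)^2$ and apply $N+1$ steps of FISTA to $\Phi:=\lambda+\frac\mu2|\cdot|^2$, with smooth part $\frac12\|\cdot\|_X^2$. The first step needs no query. Since $\frac\mu2|v_*|^2\le-\Phi(v_*)$, the result satisfies $\lambda(\Delta s)\le\Phi(\Delta s)\le\frac12\Phi(v_*)$. For $\vartheta:=1/(1+\mu)$, convexity of $\psi$ gives $\Phi(v_*)\le\Phi(\vartheta\Delta x)\le\vartheta\lambda(\Delta x)$. Thus $\gamma_N\ge1/(2+2\mu)$, which implies the claim. $\square$

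### 5.2 Consequences for Inexactness Criteria

The error $\Delta x-\Delta s$ of a trial step $\Delta s\in\operatorname{dom}\psi$ solves a problem of the form (1.1), with $\psi$ replaced by

$$
v\mapsto\psi(\Delta s+v)-\psi(\Delta s)+(R\Delta s,v).
$$

Setting up this problem takes one query, and the choice $\Delta s=0$ recovers (1.1). Hence the best efficiency index of an a posteriori error estimator with $N+1$ queries lies between $K_{N+1}$ and $K_N$. An index which is bounded independently of $\kappa$ requires a number of solves of order $\sqrt\kappa$. For quadratic $\psi$, one solve suffices, so this cost is caused by the non-smooth term.

The subgradient criterion of [16] rests on $\|f'(x)+\mu\|_{X^*}$ with $\mu\in\partial g(x)$. This is an upper bound for $\|\Delta x\|_X$ which takes one query. By Theorem 5.1, every upper bound of this cost has efficiency index at least $\sqrt\kappa/4$.

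**Remark 5.2.** The subgradient bound itself has no finite efficiency index. Take $X=\mathbb R$, $f(x)=x^2/2$, $g(x)=|x|$ and $x=\varepsilon>0$, so that $\mu=1$ and $\Delta x=-\varepsilon$. The quantity which the criterion requires to be bounded is

$$
\tilde\omega=\frac{|f'(x)+\mu|^2}{-2\lambda(\Delta x)}=\frac{(1+\varepsilon)^2}{2\varepsilon+\varepsilon^2}.
$$

For any fixed threshold, even the exact step fails the criterion once $\varepsilon$ is small. The satisfiability statement [16, Proposition 4.1] therefore needs an additional hypothesis in the cited version. Its proof uses at $x$ an estimate for $\operatorname{dist}(\partial F,0)$ which holds at $x+\Delta x$. None of our results depends on that proposition.

## 6 Conclusion

We have determined, up to constants, what $N$ linear solves can achieve for a proximal step in a non-diagonal metric. The relative error is of order $q^{N+1}$, the fraction of the Cauchy decrease is of order $\min\{1,(N+1)^2/\kappa\}$, and the efficiency index is of order $1+\sqrt\kappa/(N+1)$. In the worst case, reweighted and truncated Newton systems offer no advantage over a fixed splitting. This gives a precise form to the premise of [16] that the composite gradient mapping is expensive, and it extends that premise to every reliable and efficient substitute built from queries.

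The bounds concern methods which access the scalar product through products and solves. Our Riesz maps are not differential operators, and methods which read matrix entries are not covered. These include the Gauss–Seidel smoother of TNNMG [9] and the near-linear time algorithm for graph Laplacians in [3]. A mesh-independent guarantee for Sobolev spaces must therefore use more than spectral bounds and a fast linear solver.

Two questions remain open. One is whether the exponent $\frac13$ in Theorem 3.2 can be raised towards the exponent $\frac12$ of interior point methods. The other is whether Theorem 4.4 persists for $\delta=0$.
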